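\documentclass[11pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\be}{\overline{\varepsilon}}
\newcommand{\COP}{\mathrm{COP}}
\newcommand{\SPN}{\mathrm{SPN}}
\DeclareMathOperator{\gr}{Gr}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\tr}{tr}

\title{The sequences generated by the hybrid proximal-extragradient algorithm with inertial effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We determine which sequences the inertial hybrid proximal-extragradient algorithm of Bo\c{t} and Csetnek can generate when the maximally monotone operator is arbitrary. They are characterized by the copositivity of a matrix formed from the iterates, and we prove that every copositive matrix occurs. It follows that the Gram matrices of $N$ iterations have an exact semidefinite description if and only if $N\le4$. We also show that recognizing the iterates is co-NP-hard, even for fixed constant parameters. Finally, we find the sharp constants that are lost when only $m$ iterations are compared at a time, and when the enlargement of the operator is replaced by forward-backward steps.

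\section{Introduction}

Many methods for finding a zero of a maximally monotone operator $T$ on a real Hilbert space $\HH$ are analyzed by showing that their iterates fit into a more general scheme. A prominent one is the \emph{hybrid proximal-extragradient algorithm} of Solodov and Svaiter \cite{ss}, which allows relative errors and replaces $T$ by its $\varepsilon$-enlargement $T^{[\varepsilon]}$ (see \cite{ms,sv} for its complexity and its instances). Bo\c{t} and Csetnek \cite{bc} added inertia and memory to it. Up to a shift of the indices and the convention for $r^0$, their method is the following.

\begin{algorithm}\label{alg}
Let $\sigma\ge0$, and let $c_k>0$ and $\alpha_k\ge0$ for $k\ge1$. Choose $x^0,x^1,y^0\in\HH$ and set $r^0=y^0-x^1$. For $k\ge1$:
\begin{itemize}
\item[(i)] find $\varepsilon_k\ge0$, $y^k\in\HH$ and $v^k\in T^{[\varepsilon_k]}(y^k)$ such that the residual $r^k=c_kv^k+y^k-x^k-\alpha_k(x^k-x^{k-1})$ satisfies
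$$2c_k\varepsilon_k+\|r^k\|^2+4\alpha_k\|r^{k-1}\|^2\le\sigma^2\|y^k-x^k\|^2+4\alpha_k\sigma^2\|y^{k-1}-x^{k-1}\|^2;$$
\item[(ii)] set $x^{k+1}=x^k+\alpha_k(x^k-x^{k-1})-c_kv^k$.
\end{itemize}
\end{algorithm}

Weak convergence is obtained in \cite{bc} for step sizes bounded away from zero and nondecreasing $\alpha_k\le\alpha$, where
\begin{equation}\label{param}
\alpha(5+4\sigma^2)+\sigma^2<1.
\end{equation}
The inertial proximal point, forward-backward and forward-backward-forward algorithms are shown there to be instances of the scheme. A variant with wider parameter ranges and complexity bounds was later given in \cite{am}.

We ask what else the scheme contains: \emph{which sequences are generated by Algorithm \ref{alg} for some maximally monotone operator?}

For exact methods, the answer to such a question is the basis of performance estimation \cite{dt,thg}. Finitely many pairs lie in the graph of a maximally monotone operator as soon as any two of them are monotonically related. Worst-case bounds for any number of resolvent steps are therefore values of semidefinite programs \cite{rtbg,gy}. Barr\'e, Taylor and Bach \cite{btb} extended this to inexact proximal steps in convex minimization. For the enlargement of a general operator, the transportation formula of \cite{bss} gives necessary conditions, and their sufficiency for unrelated triples $(y,v,\varepsilon)$ can be extracted from \cite{mls}. The triples of Algorithm \ref{alg}, however, are tied together by the update rule and the error criterion. To our knowledge, it has not been determined which of these conditions matter for the algorithm, even when $\alpha_k=0$.

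We show that all of them do. A pair of sequences is generated by the algorithm exactly when a certain matrix is copositive (Theorem \ref{char}), and every copositive matrix arises, for all parameters with $0<\sigma<1$ (Theorem \ref{univ}). We then prove the following.
\begin{itemize}
\item The passage in \cite{bc} from forward-backward steps to the enlargement can be reversed after multiplying the errors by any factor greater than $2$, and $2$ is optimal (Theorem \ref{fb}).
\item Comparing $m$ iterations at a time loses the sharp factor $\frac{m}{m-1}\cdot\frac{n}{n+1}$, where $n$ is the affine dimension of the points $y^k$ (Theorem \ref{jung}).
\item The Gram matrices of $N$ iterations have an exact semidefinite description if and only if $N\le4$ (Theorem \ref{pep}).
\item The difficulty remains if only the iterates $x^k$ are recorded. There is then no semidefinite description for $N\ge9$, and recognizing the iterates is co-NP-hard (Theorems \ref{shadow} and \ref{hard}).
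\end{itemize}

\section{Preliminaries}

Our notation for monotone operators follows \cite{book}, where one also finds the theorems of Minty and Kirszbraun--Valentine used below. We write $\gr T$ for the graph of $T$, $\zer T$ for its set of zeros and $J_T=(\id+T)^{-1}$ for its resolvent. For $\varepsilon\ge0$ the enlargement \cite{bis} is
$$T^{[\varepsilon]}(y)=\{v\in\HH:\langle y-p,v-q\rangle\ge-\varepsilon\ \ \forall(p,q)\in\gr T\}.$$
It grows with $\varepsilon$, and $T^{[0]}=T$ if $T$ is maximally monotone. An operator $A:\HH\to\HH$ is $\gamma$-cocoercive if $\langle x-y,Ax-Ay\rangle\ge\gamma\|Ax-Ay\|^2$ for all $x,y\in\HH$.

Let $\Delta_N$ be the unit simplex of $\R^N$, $I$ the identity matrix and $E$ the matrix of ones. A symmetric matrix $M$ is \emph{copositive} if $\lambda^\top M\lambda\ge0$ for every finitely supported $\lambda\ge0$. The copositive matrices of order $N$ form the cone $\COP_N$. It contains the cone $\SPN_N$ of sums of a positive semidefinite and an entrywise nonnegative matrix. Its dual consists of the \emph{completely positive} matrices, which are the finite sums of matrices $\lambda\lambda^\top$ with $\lambda\ge0$. A \emph{spectrahedral shadow} is a linear image of the solution set of a linear matrix inequality.

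\begin{proposition}\label{facts} The following statements hold.

(i) \cite{dia} $\COP_N=\SPN_N$ for $N\le4$.

(ii) \cite{bkt} $\COP_N$ is not a spectrahedral shadow for $N\ge5$.

(iii) \cite{np} Linear images and preimages, finite intersections and closures of spectrahedral shadows are spectrahedral shadows.

(iv) \cite{mk,dg} For rational matrices, deciding copositivity belongs to co-NP, and deciding complete positivity is NP-hard under Turing reductions.

(v) \cite{mst} If $W$ is the adjacency matrix of a graph with $n$ vertices and clique number $\omega$, then $\max_{\mu\in\Delta_n}\mu^\top W\mu=1-1/\omega$.

(vi) \cite{alon} There are triangle-free $d$-regular graphs with least eigenvalue $-\rho$ for which $\rho/d$ is arbitrarily small.
\end{proposition}

The necessity in the next lemma is part of the transportation formula \cite{bss}. The sufficiency can be derived from the work of Mart\'inez-Legaz and Svaiter \cite{mls} on minimal convex functions above the duality product. We give a direct proof, modeled on the extension arguments of Minty and of Debrunner and Flor \cite{df}.

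\begin{lemma}\label{interp}
Let $(y_i,v_i,\varepsilon_i)$ be a nonempty family in $\HH\times\HH\times[0,+\infty)$. There is a maximally monotone $T$ with $v_i\in T^{[\varepsilon_i]}(y_i)$ for all $i$ if and only if the matrix $M_{ij}=\langle y_i-y_j,v_i-v_j\rangle+\varepsilon_i+\varepsilon_j$ is copositive.
\end{lemma}

\begin{proof}
For finitely supported weights $\lambda_i\ge0$ of sum $1$, put $\overline y=\sum\lambda_iy_i$ and $\overline v=\sum\lambda_iv_i$. Expanding gives, for all $p,q\in\HH$,
\begin{equation}\label{mean}
\sum_i\lambda_i\big(\langle y_i-p,v_i-q\rangle+\varepsilon_i\big)=\langle\overline y-p,\overline v-q\rangle+\tfrac12\lambda^\top M\lambda.
\end{equation}
If $T$ exists, take $p=J_T(\overline y+\overline v)$ and $q=\overline y+\overline v-p\in Tp$. The left-hand side is nonnegative and $\langle\overline y-p,\overline v-q\rangle=-\|\overline y-p\|^2$, so $\lambda^\top M\lambda\ge0$.

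Conversely, let $M$ be copositive. By Zorn's lemma there is a set $G$ that is maximal among the monotone subsets of
$$\Omega=\{(p,q):\langle y_i-p,v_i-q\rangle+\varepsilon_i\ge0\ \ \forall i\}.$$
Adjoin to the family all triples $(p,q,0)$ with $(p,q)\in G$. The new entries of the matrix are nonnegative, so it remains copositive.

Fix $s\in\HH$ and, for each index $j$ of the larger family, let
$$g_j(p)=\langle y_j-p,v_j-s+p\rangle+\varepsilon_j.$$
This function is concave and $\{g_j\ge0\}$ is a closed ball. By \eqref{mean}, $\sum\lambda_jg_j(\overline y)\ge0$ for all weights $\lambda$. The minimax theorem, applied on the convex hull of finitely many $y_j$, shows that the corresponding balls have a common point. By weak compactness all the balls have a common point $p$. Then $(p,s-p)$ lies in $\Omega$ and is monotonically related to $G$, so it belongs to $G$. As $s$ was arbitrary, Minty's theorem shows that $G$ is the graph of a maximally monotone operator $T$. The inclusion $G\subseteq\Omega$ is the desired property.
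\end{proof}

\section{The runs of the inertial hybrid algorithm}

A \emph{candidate} of length $N\le+\infty$ is any pair of sequences $(x^k)_{k=0}^{N+1}$, $(y^k)_{k=0}^{N}$ in $\HH$. It is a \emph{run} if it can be produced by Algorithm \ref{alg} for some maximally monotone $T$. Given a candidate, we put
$$b_k=\sigma^2\|y^k-x^k\|^2-\|y^k-x^{k+1}\|^2\qquad(k\ge0),$$
and, for $i,j,k\ge1$, $t\ge1$ and $z\in\HH$,
\begin{gather*}
v^k=\frac{x^k+\alpha_k(x^k-x^{k-1})-x^{k+1}}{c_k},\qquad
\be_k=\frac{b_k+4\alpha_kb_{k-1}}{2c_k},\\
M_{ij}(t)=\langle y^i-y^j,v^i-v^j\rangle+t(\be_i+\be_j),\qquad
\ell_k=\langle y^k-z,v^k\rangle+\be_k.
\end{gather*}
We write $M=M(1)$.

\begin{theorem}\label{char}
A candidate is a run if and only if $M$ is copositive. It is a run of an operator with $z\in\zer T$ if and only if, in addition, $\ell_k\ge0$ for all $k$.
\end{theorem}

\begin{proof}
The update rule forces the above value of $v^k$ and gives $r^k=y^k-x^{k+1}$. The error criterion thus reads $\varepsilon_k\le\be_k$. Hence the candidate is generated by $T$ exactly when $\be_k\ge0$ and $v^k\in T^{[\be_k]}(y^k)$ for all $k$. Copositivity implies $2\be_k=M_{kk}\ge0$, so the first statement follows from Lemma \ref{interp}.

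If $0\in Tz$, then $\ell_k\ge0$ by the definition of the enlargement. For the converse, adjoin the triple $(z,0,0)$. The new entries of the matrix are $0$ and the numbers $\ell_k$, so Lemma \ref{interp} applies again.
\end{proof}

From now on $N$ is finite. The next result shows that the algorithm imposes no further restriction on $M$.

\begin{theorem}\label{univ}
Let $0<\sigma<1$ and $\dim\HH\ge2N+1$, and let $c_k>0$, $\alpha_k\ge0$ be arbitrary. For every symmetric matrix $K$ of order $N$ there is a candidate with $x^0=x^1=y^0$, with linearly independent $v^1,\dots,v^N$, and with $M=K$. In particular, the matrices of the runs are exactly the elements of $\COP_N$.
\end{theorem}

\begin{proof}
We first construct the iterates. Define rational functions of $s$ by $x^0=x^1=1$ and
$$(1+c_ks)x^{k+1}=x^k+\alpha_k(x^k-x^{k-1}).$$
Then $v^k=sx^{k+1}$ and $x^k=P_k(s)/\prod_{j=1}^{k-1}(1+c_js)$, where $P_1=P_2=1$ and
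$$P_{k+1}-P_k=\alpha_k(P_k-P_{k-1})-\alpha_kc_{k-1}sP_{k-1}\qquad(k\ge2).$$
By induction, $P_{k+1}(s)\ge P_k(s)\ge1$ for real $s\le0$. Hence $x^{k+1}$ has a pole at $-1/c_k$ of higher order than any of $x^1,\dots,x^k$. So $x^1,\dots,x^{N+1}$ are linearly independent, and so are $v^1,\dots,v^N$.

Equip the real span $V$ of the $x^k$ with the inner product
$$\langle f,g\rangle=\operatorname{Re}\int_0^1f(\mathrm{i}u)\overline{g(\mathrm{i}u)}\,du.$$
Since $v^k=sx^{k+1}$, we have
\begin{equation}\label{skew}
\langle x^{i+1}-x^{j+1},v^i-v^j\rangle=0\qquad(1\le i,j\le N).
\end{equation}
Embed $V$ isometrically in $\HH$ and take orthonormal vectors $f^1,\dots,f^N$ in $V^\perp$.

We now choose the points $y^k$. Put
$$a_{ij}=K_{ij}-\tfrac12(K_{ii}+K_{jj}),\qquad b_0^*=0,\qquad b_k^*=c_kK_{kk}-4\alpha_kb_{k-1}^*.$$
For each $k$ the vectors $v^k-v^j$, $1\le j<k$, are linearly independent. We can therefore find successively $p^1,\dots,p^N\in V$ with $\langle p^k-p^j,v^k-v^j\rangle=a_{kj}$ for $j<k$. Let $y^0=x^0$ and
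$$y^k=x^{k+1}+\delta p^k+h_kf^k\qquad(k\ge1),$$
where $\delta>0$ and $h_k\in\R$. By \eqref{skew}, $\langle y^i-y^j,v^i-v^j\rangle=\delta a_{ij}$. Moreover, $b_0=0$ and
$$b_k=\sigma^2\|x^{k+1}-x^k+\delta p^k\|^2-\delta^2\|p^k\|^2-(1-\sigma^2)h_k^2.$$
As $x^{k+1}\ne x^k$ for $k\ge1$, for small $\delta$ we can choose $h_k$ so that $b_k=\delta b_k^*$. Then $\be_k=\delta K_{kk}/2$ and $M=\delta K$. It remains to divide all vectors by $\sqrt\delta$.
\end{proof}

Because the $v^k$ are linearly independent, the numbers $\ell_1,\dots,\ell_N$ of this candidate can be prescribed freely by the choice of $z$.

\subsection{Relation to the forward-backward algorithm}

Among the splitting methods treated in \cite{bc}, only the forward-backward algorithm needs $\varepsilon_k>0$. It relies on the following rule from \cite{sv}: if $A$ is $\gamma$-cocoercive and $B$ is maximally monotone, then
$$Aw+By\subseteq(A+B)^{[\varepsilon]}(y)\quad\text{whenever }\|w-y\|^2\le4\gamma\varepsilon.$$
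We examine whether this rule accounts for all runs when the points of evaluation are free. Say that a run \emph{splits with factor $t\ge1$} if there are $\gamma>0$, such operators $A,B$ and points $w^k$ with
$$v^k\in Aw^k+By^k,\qquad\|w^k-y^k\|^2\le4\gamma t\be_k\qquad(1\le k\le N).$$
The sum $A+B$ need not be the operator that originally produced the run.

\begin{theorem}\label{fb}
Let $\HH$ be infinite-dimensional and $0<\sigma<1$, and consider runs with $\be_k>0$ for all $k$.

(i) If a run splits with factor $t$, then $M(t)\in\SPN_N$. If $M(t)\in\SPN_N$, then it splits with every factor $t'>t$.

(ii) Every run of length $N\le4$ splits with every factor greater than $1$. This fails for $N=5$.

(iii) Every run splits with every factor greater than $2$. For each $t<2$ some run does not split with factor $t$.
\end{theorem}

\begin{proof}
(i) Suppose that the run splits, and put $g^k=(w^k-y^k)/(2\sqrt\gamma)$. The properties of $B$ and $A$ give
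$$\langle y^i-y^j,v^i-v^j\rangle\ge\gamma\|Aw^i-Aw^j\|^2-2\sqrt\gamma\langle g^i-g^j,Aw^i-Aw^j\rangle\ge-\|g^i-g^j\|^2.$$
Since $\|g^k\|^2\le t\be_k$, we get $M_{ij}(t)\ge2\langle g^i,g^j\rangle$ for all $i,j$. Thus $M(t)\in\SPN_N$.

Conversely, let $M(t)\in\SPN_N$ and $t'>t$. Then $M(t')=P+R$, where $P$ is positive semidefinite, $R_{ii}=0$ and $R_{ij}>0$ for $i\ne j$. Let $V$ be the span of the $y^k$ and $v^k$, and choose $g^k\in V^\perp$ with $2\langle g^i,g^j\rangle=P_{ij}$. Then
$$\|g^k\|^2=t'\be_k,\qquad\langle y^i-y^j,v^i-v^j\rangle+\|g^i-g^j\|^2=R_{ij}.$$
Put $w^k=y^k+2\sqrt\gamma g^k$ and $u^k=v^k+g^k/\sqrt\gamma$. For small $\gamma>0$,
$$\langle w^i-w^j,u^i-u^j\rangle-\gamma\|u^i-u^j\|^2=R_{ij}-\gamma\|v^i-v^j\|^2\ge0.$$
So $w^k\mapsto w^k-2\gamma u^k$ is nonexpansive, and by the Kirszbraun--Valentine theorem it has a nonexpansive extension $S$ to $\HH$. The operator $A=(\id-S)/(2\gamma)$ is $\gamma$-cocoercive and $Aw^k=u^k$. For $B$ we take the normal cone operator of $V$, so that $v^k-u^k\in V^\perp=By^k$.

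(ii), (iii) The statement for $N\le4$ follows from (i) and Proposition \ref{facts}(i). For any $N$, copositivity gives $M_{ij}\ge-\frac12(M_{ii}+M_{jj})=-\be_i-\be_j$. Hence $M(2)$ is entrywise nonnegative and (i) applies.

For the negative statements, let $W$ be the adjacency matrix of a triangle-free $d$-regular graph on $N$ vertices with least eigenvalue $-\rho$. By Proposition \ref{facts}(v), $E-2W$ is copositive. By Theorem \ref{univ} it is the matrix of a run, for which $\be_k=1/2$ and $M(t)=tE-2W$. The matrix $W+\rho I$ is positive semidefinite and entrywise nonnegative. If the run splits with factor $t$, then
$$0\le\tr\big((W+\rho I)M(t)\big)=tN(d+\rho)-2Nd,$$
that is, $t\ge2d/(d+\rho)$. For the $5$-cycle we have $\rho<d=2$, so this bound exceeds $1$. For the graphs in Proposition \ref{facts}(vi) it approaches $2$.
\end{proof}

\subsection{Conditions involving few iterations}

Copositivity of the submatrices of order $2$ is the familiar inequality
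$$\langle y^i-y^j,v^i-v^j\rangle\ge-\big(\sqrt{\be_i}+\sqrt{\be_j}\big)^2.$$
We now measure how far conditions of bounded order are from being sufficient. For triples with $v^k=-y^k$ and equal errors, the next estimate reduces to Jung's theorem and its generalization by Henk \cite{henk}.

\begin{theorem}\label{jung}
Let $2\le m\le n+1$ and $t^*=\frac{m}{m-1}\cdot\frac{n}{n+1}$. Consider a candidate for which $y^1,\dots,y^N$ lie in an affine subspace of dimension $n$ and all principal submatrices of $M$ of order at most $m$ are copositive.

(i) The matrix $M(t^*)$ is copositive. If $\HH$ is infinite-dimensional and $0<\sigma<1$, no smaller constant has this property for all such candidates.

(ii) The candidate is a run for the tolerance $\sigma\sqrt{t^*}$. In particular, in $\R^n$ it suffices to test $n+1$ iterations at a time.
\end{theorem}

\begin{proof}
(i) If $\be_i=0$, the conditions of order $2$ force the $i$-th row of $M(t)$ to be nonnegative for $t\ge1$. Such indices can be discarded, so we assume that all $\be_i$ are positive. Let $t_l$ be the least $t\ge1$ for which all principal submatrices of $M(t)$ of order at most $l$ are copositive. Then $t_m=1$.

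Suppose that $l>m$ and $t:=t_l>t_{l-1}$. For every nonzero $\nu\ge0$ with fewer than $l$ nonzero entries,
\begin{equation}\label{gap}
\nu^\top M(t)\nu\ge2(t-t_{l-1})\Big(\sum\nu_i\Big)\Big(\sum\nu_i\be_i\Big)>0.
\end{equation}
By the minimality of $t$ and compactness, some $\lambda\in\Delta_N$ with at most $l$ nonzero entries satisfies $\lambda^\top M(t)\lambda=0$. By \eqref{gap} it has exactly $l$ of them, and we restrict all indices to its support. Then $\lambda$ is an interior minimizer of the quadratic form on the orthant, so $M(t)\lambda=0$.

We claim that $l\le n+1$. Otherwise there is $h\ne0$ with $\sum h_i=0$ and $\sum h_iy^i=0$, and
$$h^\top M(t)h=-2\Big\langle\sum h_iy^i,\sum h_iv^i\Big\rangle=0.$$
The form then vanishes on the line $\lambda+\R h$. This line meets the boundary of the simplex, which contradicts \eqref{gap}.

Next, choose $j$ minimizing $\lambda_j\sqrt{\be_j}$, and let $\nu$ be $\lambda$ with its $j$-th entry replaced by $0$. Using $M(t)\lambda=0$ and the Cauchy--Schwarz inequality, we get
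$$\nu^\top M(t)\nu=2t\lambda_j^2\be_j\le\frac{2t}{(l-1)^2}\Big(\sum\nu_i\sqrt{\be_i}\Big)^2\le\frac{2t}{(l-1)^2}\Big(\sum\nu_i\Big)\Big(\sum\nu_i\be_i\Big).$$
Together with \eqref{gap} this yields $t_l\le\frac{(l-1)^2}{l(l-2)}t_{l-1}$. Consequently, all the numbers $t_l$ are bounded by
$$\prod_{l=m+1}^{n+1}\frac{(l-1)^2}{l(l-2)}=t^*.$$

For the sharpness, apply Theorem \ref{univ} with $N=n+1$ and $K=2(I-E/m)$. On $\Delta_N$ we have
$$\tfrac12\lambda^\top M(t)\lambda=\|\lambda\|^2-1+t(1-1/m).$$
For $t=1$ this is nonnegative if $\lambda$ has at most $m$ nonzero entries. At the barycenter it is negative for $t<t^*$.

(ii) Since $t^*\ge1$, replacing $\sigma^2$ by $t^*\sigma^2$ replaces each $\be_k$ by a number not smaller than $t^*\be_k$. The claim follows from (i) and Theorem \ref{char}.
\end{proof}

\subsection{Worst-case analysis}

Let $\HH$ be infinite-dimensional. Denote by $\mathcal G_N(\sigma)$ the set of Gram matrices of
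$$x^0-z,\dots,x^{N+1}-z,\ y^0-z,\dots,y^N-z,$$
taken over all runs of length $N$ of all maximally monotone $T$, and all $z\in\zer T$. The quantities $M_{ij}$ and $\ell_k$ are linear functions of the Gram matrix $G$, and Theorem \ref{char} says that
\begin{equation}\label{gram}
\mathcal G_N(\sigma)=\{G\succeq0:M\in\COP_N,\ \ell_1,\dots,\ell_N\ge0\}.
\end{equation}
A \emph{valid estimate} is a linear function $Q$ of $G$ that is nonnegative on $\mathcal G_N(\sigma)$. Quadratic Lyapunov inequalities and bounds on squared residuals are of this form.

\begin{theorem}\label{pep}
Let $0<\sigma<1$. The following statements are true.

(i) $\mathcal G_N(\sigma)$ is a spectrahedral shadow if and only if $N\le4$.

(ii) $Q$ is a valid estimate if and only if it is a finite sum of squared norms of linear combinations of the above vectors, nonnegative multiples of the $\ell_k$, and terms $\lambda^\top M\lambda$ with $\lambda\ge0$.

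(iii) For fixed constant rational parameters, deciding whether a given rational $Q$ is a valid estimate is NP-hard under Turing reductions.

(iv) For $m\ge2$, replace copositivity in \eqref{gram} by the linear inequalities
$$\sum_{p,q=1}^mM_{k_pk_q}\ge0\qquad\forall(k_1,\dots,k_m)\in\{1,\dots,N\}^m.$$
The resulting set contains $\mathcal G_N(\sigma)$ and is contained in $\mathcal G_N\big(\sigma\sqrt{m/(m-1)}\big)$.
\end{theorem}

\begin{proof}
By Theorem \ref{univ} and the sentence following its proof, the linear map $G\mapsto M$ sends $\mathcal G_N(\sigma)$ onto $\COP_N$.

(i) For $N\ge5$ use this fact and Proposition \ref{facts}(ii). For $N\le4$ use \eqref{gram} and Proposition \ref{facts}(i).

(ii) Each listed term is nonnegative on $\mathcal G_N(\sigma)$. Conversely, a valid $Q$ has minimum $0$ on the set \eqref{gram}. By Theorem \ref{univ} there is $G\succeq0$ with $M=I$ and $\ell_k=1$ for all $k$, so Slater's condition holds. Lagrange duality provides a completely positive $\Lambda$ and numbers $\mu_k\ge0$ such that $Q-\tr(\Lambda M)-\sum\mu_k\ell_k$ is nonnegative for all $G\succeq0$. Such a function is a sum of squared norms.

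(iii) By the surjectivity above, $Q=\tr(\Lambda M)$ is valid exactly when the symmetric matrix $\Lambda$ is completely positive. Now apply Proposition \ref{facts}(iv).

(iv) The first inclusion is clear. For the second we use the averaging behind grid approximations of quadratic programs on the simplex (see \cite{bdk}). Let $\lambda\in\Delta_N$, multiply each inequality by $\lambda_{k_1}\cdots\lambda_{k_m}$ and add. The result is
$$m(m-1)\,\lambda^\top M\big(\tfrac{m}{m-1}\big)\lambda\ge0.$$
We conclude as in Theorem \ref{jung}(ii), noting that $\ell_k$ is nondecreasing in $\sigma$.
\end{proof}

\subsection{Analysis of the iterates alone}

The proof of Theorem \ref{univ} stores the matrix $K$ in the auxiliary points $y^k$. One might therefore hope for a simpler description when these points are not recorded. We show that this hope fails, already for $c_k=1$ and $\alpha_k=\alpha$, which we assume in this subsection together with $0<\sigma<1$.

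Put $\kappa=1-\sigma^2$, $d^k=x^{k+1}-x^k$ and $\hat y^k=x^k+d^k/\kappa$. Completing the square gives
\begin{equation}\label{budget}
b_k=\frac{\sigma^2}{\kappa}\|d^k\|^2-\kappa\|y^k-\hat y^k\|^2.
\end{equation}
Both proofs below use iterates in a product space $\R\times\HH'$ of the form
\begin{equation}\label{drift}
x^k=(k\beta,\xi^k),\qquad\beta>0.
\end{equation}
For these, every $v^k$ has first component $-(1-\alpha)\beta$. Thus $\langle y^i-y^j,v^i-v^j\rangle$ depends only on the second components.

Let $\mathcal X_N$ be the projection of $\mathcal G_N(\sigma)$ that keeps only the Gram matrix of $x^0-z,\dots,x^{N+1}-z$.

\begin{theorem}\label{shadow}
If \eqref{param} holds and $N\ge9$, then $\mathcal X_N$ is not a spectrahedral shadow.
\end{theorem}

\begin{proof}
By \eqref{param} we have $\alpha<1/5$ and $\sigma^2(1+4\alpha)<1-5\alpha\le(1-\alpha)^2$. Hence
$$\tau:=\frac{1-\alpha}{\sigma\sqrt{1+4\alpha}}>1.$$
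Put $\tilde y^k=\hat y^k+v^k/(\tau\kappa)$ and
$$s_k=\langle\hat y^k-z,v^k\rangle+\frac{\|v^k\|^2}{2\tau\kappa}+\frac{\tau\sigma^2}{2\kappa}\big(\|d^k\|^2+4\alpha\|d^{k-1}\|^2\big).$$
By \eqref{budget}, every candidate satisfies
\begin{equation}\label{slack}
s_k=\ell_k+(\tau-1)\be_k+\frac{\tau\kappa}{2}\big(\|y^k-\tilde y^k\|^2+4\alpha\|y^{k-1}-\hat y^{k-1}\|^2\big).
\end{equation}
Let $F=\{1,3,5,7,9\}$ and define
$$K_{ij}=\langle\tilde y^i-\tilde y^j,v^i-v^j\rangle+\frac{s_i+s_j}{\tau-1}\quad(i,j\in F),\qquad D=\sum_{i,j\in F}\|v^i-v^j\|^2.$$
These are linear functions of the Gram matrix of the $x^k-z$. Let $\mathcal C$ be the closure of the image of $\mathcal X_N$ under $(K,D)$. By Proposition \ref{facts}(ii)--(iii) it suffices to prove
\begin{equation}\label{section}
\{K:(K,0)\in\mathcal C\}=\COP_5.
\end{equation}

For a run with zero $z$, all terms on the right of \eqref{slack} are nonnegative. For $k\in F$ this gives $\be_k\le K_{kk}/2$ and $\|y^k-\tilde y^k\|^2\le K_{kk}/\kappa$. Hence
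$$K_{ij}\ge M_{ij}-2\sqrt{D\max_{k\in F}K_{kk}/\kappa}\qquad(i,j\in F).$$
Since $M$ is copositive, so is every limit of such matrices $K$ along which $D\to0$. This proves one inclusion in \eqref{section}.

For the other it suffices to treat a matrix $K^*$, indexed by $F$, in the interior of $\COP_5$. Put $a_{ij}=K^*_{ij}-\frac12(K^*_{ii}+K^*_{jj})$. Take orthonormal vectors $\eta^i\in\HH'$, $i\in F$, and set $w^i=-\frac12\sum_ja_{ij}\eta^j$. Then $\langle\eta^i-\eta^j,w^i-w^j\rangle=a_{ij}$.

Fix a large $L$. We choose the $\xi^k$ in \eqref{drift} so that, for $i\in F$, the second components of $v^i$ and $\tilde y^i$ are $w^i/L$ and $L\eta^i$. This can be done successively, starting from $\xi^0=0$. Indeed, the first requirement reads
$$\xi^{i+1}=\xi^i+\alpha(\xi^i-\xi^{i-1})-w^i/L,$$
and the second then becomes a linear equation for $\xi^i$ with coefficient $1+\alpha/\kappa$. We put $\xi^k=0$ for $k>10$. Finally, we perturb $\xi^0,\dots,\xi^{N+1}$ to make them linearly independent, by so little that
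$$|\langle\tilde y^i-\tilde y^j,v^i-v^j\rangle-a_{ij}|\le1/L\quad(i,j\in F),\qquad D=O(L^{-2}).$$
The vectors $v^1,\dots,v^N$ are now linearly independent for every $\beta$.

Set $y^k=\hat y^k$ for $k\notin F$ and $y^k=\tilde y^k+(h_k,0)$ for $k\in F$. For $k\in F$, formula \eqref{budget} and the choice of $\tau$ give
$$2\be_k=\frac{2(1-\alpha)\beta}{\tau}h_k-\kappa h_k^2+C_k,$$
where $C_k$ depends neither on $\beta$ nor on the $h_j$. For large $\beta$ we can thus achieve $2\be_k=K^*_{kk}$ with $h_k=O(1/\beta)$.

As $\beta\to+\infty$, we then have $b_k=\sigma^2\beta^2/\kappa+O(1)$ for $k\notin F$ and $b_k=-4\alpha\sigma^2\beta^2/\kappa+O(1)$ for $k\in F$. Therefore
$$2\be_k\ge(1-16\alpha^2)\sigma^2\beta^2/\kappa+O(1)\to+\infty\qquad(k\ge1,\ k\notin F).$$
The numbers $\langle y^i-y^j,v^i-v^j\rangle$ do not depend on $\beta$. So for large $\beta$ all entries of $M$ outside the block $F\times F$ are positive. That block is entrywise within $1/L$ of $K^*$, hence copositive for large $L$.

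Choose $z$ with $\ell_k=0$ for all $k$. By Theorem \ref{char} we have a run with zero $z$, and \eqref{slack} gives $K_{ij}=M_{ij}+O(\beta^{-2})$ for $i,j\in F$. Letting first $\beta$ and then $L$ tend to infinity, we obtain $(K^*,0)\in\mathcal C$.
\end{proof}

\begin{theorem}\label{hard}
Fix rational numbers $0\le\alpha<1$ and $0<\sigma<1$, and let the length $N$ and the dimension of $\HH$ be part of the input.

(i) It is co-NP-hard to decide whether given rational vectors $x^0,\dots,x^{N+1}$ are the iterates of a run.

(ii) It is co-NP-complete to decide whether a given rational candidate is a run.
\end{theorem}

\begin{proof}
Consider a graph with $n$ vertices, adjacency matrix $W$ and clique number $\omega$, and an integer $2\le r\le n$. Deciding whether $\omega<r$ is co-NP-complete. In what follows, implied constants depend only on $\alpha$ and $\sigma$.

Choose a rational $\beta=O(1)$ such that
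$$\theta:=\frac{(1-\alpha)(1+4\alpha)\sigma^2\beta^2}{2\kappa}$$
is within $1/(4n^2)$ of the midpoint of the interval $[1-\frac1{r-1},1-\frac1r]$. Since this interval is longer than $1/n^2$,
\begin{equation}\label{theta}
1-\frac1{r-1}+\frac1{4n^2}\le\theta\le1-\frac1r-\frac1{4n^2}.
\end{equation}

Let $u^1,\dots,u^n$ be the standard basis of $\HH'=\R^n$ and $L\ge n^2$ an integer. Form a list $w^1,\dots,w^N$ from the $n$ \emph{test terms} $Wu^1/L,\dots,Wu^n/L$ by inserting $L^3$ copies of $(u^i-u^{i+1})/L^2$ between the $i$-th and the $(i+1)$-th of them. Let $\chi_k=1$ at the positions of the test terms and $\chi_k=0$ elsewhere. Define $x^k$ by \eqref{drift}, with
$$\xi^0=\xi^1=\frac{Lu^1}{1-\alpha},\qquad\xi^{k+1}=\xi^k+\alpha(\xi^k-\xi^{k-1})-w^k.$$
The second component of $v^k$ is then $w^k$. The points
$$\eta^k=u^1-\frac1L\sum_{j\le k}(1-\chi_j)w^j$$
lie in $\Delta_n$, and $\eta^k=u^i$ at the $i$-th test position. In particular, $\chi_k\langle\eta^k,W\eta^k\rangle=0$.

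From $\|w^k\|\le n/L$ we get $\|\xi^{k+1}-\xi^k\|=O(n/L)$. Summing the recursion gives $\xi^{k+1}-\alpha\xi^k=Lu^1-\sum_{j\le k}w^j$, and the test terms contribute at most $n^2/L\le1$ in norm to this sum. Hence
\begin{equation}\label{approx}
(1-\alpha)\xi^k=L\eta^k+O(1),\quad Lw^k=\chi_kW\eta^k+O(1/L),\quad\|d^k\|^2=\beta^2+O(n/L).
\end{equation}

Now let $(y^k)$ be any choice for which all $\be_k\ge0$, as must be the case for a run. By \eqref{budget}, $\|y^k-\hat y^k\|=O(1)$ for $k\ge1$, so the second component of $y^k$ is $\xi^k+O(1)$. From \eqref{approx} we obtain
$$(1-\alpha)\langle y^i-y^j,v^i-v^j\rangle=-(\chi_i+\chi_j)\langle\eta^i,W\eta^j\rangle+O(n/L).$$
Moreover, \eqref{budget} gives $(1-\alpha)\be_k\le\theta+O(n/L)$, while the choice $y^k=\hat y^k$ for all $k$ gives $(1-\alpha)\be_k\ge\theta$. For $\lambda\in\Delta_N$ put $\mu=\sum\lambda_k\eta^k\in\Delta_n$ and $\nu=\sum\lambda_k\chi_k\eta^k$. We have found a constant $C$ such that
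\begin{align}
\tfrac{1-\alpha}{2}\lambda^\top M\lambda&\le\theta-\mu^\top W\nu+Cn/L&&\text{for every such choice of }(y^k),\label{up}\\
\tfrac{1-\alpha}{2}\lambda^\top M\lambda&\ge\theta-\mu^\top W\nu-Cn/L&&\text{for }(y^k)=(\hat y^k).\label{low}
\end{align}
Fix $L=O(n^3)$ with $Cn/L<1/(4n^2)$. The vectors $x^k$ and $\hat y^k$ can then be computed in time polynomial in $n$.

Suppose that $\omega<r$. Since $0\le\nu\le\mu$, Proposition \ref{facts}(v) gives
$$\mu^\top W\nu\le\mu^\top W\mu\le1-\frac1{r-1}.$$
By \eqref{theta}, \eqref{low} and Theorem \ref{char}, the sequences $(x^k)$, $(\hat y^k)$ form a run.

Suppose that $\omega\ge r$. Let $\lambda$ be uniform on the test positions of a clique with $r$ vertices. Then $\mu=\nu$ and $\mu^\top W\nu=1-1/r$. By \eqref{theta} and \eqref{up}, no choice of $(y^k)$ yields a run.

This proves the hardness in both (i) and (ii). Membership in co-NP in (ii) follows from Theorem \ref{char} and Proposition \ref{facts}(iv).
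\end{proof}

\begin{remark}
The obstructions above come from the enlargement. If one insists on $\varepsilon_k=0$, a candidate is a run exactly when $\be_k\ge0$ and $\langle y^i-y^j,v^i-v^j\rangle\ge0$ for all $i,j,k$, and these conditions are linear in the Gram matrix. Inertia is not needed: every theorem includes the case $\alpha_k=0$, which is the algorithm of \cite{ss}.

Theorems \ref{pep}(i) and \ref{shadow} exclude a semidefinite formulation that is exact for all estimates at once. A relaxation such as the one in Theorem \ref{pep}(iv) may still be exact for a particular estimate. The set $\mathcal X_N$ is a spectrahedral shadow for $N\le4$ by Theorem \ref{pep}(i), and we do not know whether it is one for $5\le N\le8$.
\end{remark}

\end{document}
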